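# Time-Upwind Space-Time Isogeometric Analysis for Arbitrary Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which properties of the spatial operator, and which bound on the upwind parameter, are needed by time-upwind Isogeometric Analysis on time-slabs. Once the jump of the spatial gradient is penalized, the scheme is a Galerkin method for the resolvent form of the equation. In this form it extends to time-dependent maximal monotone operators in Hilbert space with square-integrable resolvents. With exact time integration, it is uniquely solvable and contractive for every degree, knot vector and positive upwind parameter. For solutions with $k\le p+1$ time derivatives in $L_2$, splines of degree $p$ give the order $k-1/2$ at the slab ends, with a constant independent of the operator, the degree and the knots. For the heat equation with smooth solutions, the order is $2p+1$. Without the gradient term it is only $p+1$, for every fixed knot pattern and all but finitely many upwind parameters. We also prove that the temporal eigenvalues used by Schur-type slab solvers have positive real parts: always with the gradient term, and under an explicit bound on the parameter without it.

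## 1 Introduction

Nonlinear eddy-current models, obstacle problems and phase transitions, like the heat equation, can be written as initial value problems
$$
u'(t)+A(t)u(t)\ni 0\quad\text{in }(0,T),\qquad u(0)=u_0, \tag{1.1}
$$
where $A(t)$ is a maximal monotone operator in a Hilbert space $V$, see [2]. We regard source terms as part of $A(t)$. The operator may be nonlinear, multivalued, non-symmetric and non-coercive.

For the heat equation, space-time Isogeometric Analysis (IgA) with the upwind test functions $v+\theta h\,\partial_t v$ was introduced in [11]. It was combined with a discontinuous Galerkin (dG) coupling of time-slabs in [9]. The analysis relies on the ellipticity of the Laplacian and requires a small $\theta$. Hofer, Langer and Neumüller [8] solve the slab problems by decomposing a pencil $(\mathbf K_t,\mathbf M_t)$ of temporal matrices. Their preconditioners need eigenvalues with positive real parts. They observe this property numerically, but leave it open for $\theta>0$. Along the way, they note that the skew-symmetric parts of $\mathbf K_t$ and $\mathbf M_t$ are proportional.

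This coincidence suggests a question: *what does the upwind slab scheme actually need from the spatial operator and from $\theta$?* We show that, with the right interface term, it needs only monotonicity and $\theta>0$. The reason is that $u+\delta u'$ and $u-\delta u'$, with $\delta=\theta h$, are the coordinates in which Minty [15] represents a monotone graph by a nonexpansive map. Upwind testing is the Galerkin method in these coordinates.

Assume that the resolvents of $A(t)$ are square-integrable in time and that the time integrals are evaluated exactly. For $\theta=1/\pi$, a solution $u\in H^1(0,T;V)$ and the slab ends $t_n$, our main estimate reads
$$
|u(t_n)-u_h(t_n-)|\;\le\;\Big(\frac h\pi\Big)^{1/2}\inf_{v_h}\|u'-v_h'\|_{L_2(0,t_n;V)}\;\le\;\Big(\frac h\pi\Big)^{k-1/2}\|u^{(k)}\|_{L_2(0,t_n;V)} . \tag{1.2}
$$
Here $h$ is the largest knot span, $v_h$ runs through the slab-wise splines of degree $p$, and the last step requires $u\in H^k(0,T;V)$ with $1\le k\le p+1$. The knots and their multiplicities are arbitrary. We also bound the error inside the slabs, in $L_2$ for arbitrary knots and in $L_\infty$ for quasi-uniform knots. For the heat equation, we then determine what is lost without the interface term, and we answer the eigenvalue question of [8] for all degrees and knots under an explicit bound on $\theta$.

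Operator-independent estimates are classical for time-stepping methods. The implicit Euler method has the order $1/2$ for autonomous monotone problems [4] and the order $1$ for subgradient flows [18], for initial data in the domain of the operator. The B-convergence theory of Runge–Kutta methods [6,7] gives the order $k-1$ from $k$ derivatives of $u$, using only point evaluations of the operator. dG time-stepping has been analysed for coercive hemicontinuous operators [5] and, a posteriori, for angle-bounded ones [14]. Estimate (1.2) is a best-approximation result, gains half an order over the B-convergence bounds at equal regularity, and covers smooth splines. We are not aware of an earlier result of this kind.

Several ingredients are known. After integration by parts in time, the gradient term is the interface term in Moore's multipatch scheme for the heat equation [16]. Testing a resolvent identity is also the idea of the skew-symmetric Nitsche method for contact problems [3]. The exponent $p+1/2$ and the use of weighted test functions are familiar from streamline diffusion methods [10], and our superconvergence proof follows the duality argument in [20, Chapter 12]. For a different discretization, based on a Hilbert-type transform, positivity of the temporal eigenvalues was shown in [12].

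Section 2 introduces the spline spaces and the schemes. Section 3 contains the analysis, first for monotone operators and then for the heat equation. Section 4 gives two examples that show the limits of the results, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Isogeometric Analysis in time

Let $V$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We fix a partition $0=t_0<\dots<t_N=T$. When working on one slab, we write $(a,b)=(t_{n-1},t_n)$, drop the index $n$, and denote the inner product and norm of $L_2(a,b;V)$ by $(\cdot,\cdot)$ and $\|\cdot\|$.

Let $a=\xi_0<\dots<\xi_m=b$ be arbitrary breakpoints with largest distance $h$. The space $S$ consists of the piecewise polynomials of degree $p\ge1$ with a prescribed smoothness between $C^0$ and $C^{p-1}$ at each interior breakpoint. We put $S(V)=S\otimes V$. For $\theta>0$, we define
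$$
\delta=\theta h,\qquad D_\pm v=v\pm\delta v',\qquad \gamma=\frac12\Big(\pi\theta+\frac1{\pi\theta}\Big),\qquad \sigma^2=\delta^2+\frac{h^2}{\pi^2}=2\delta\,\frac{\gamma h}{\pi}.
$$
Note that $\gamma=1$ for $\theta=1/\pi$.

Let $P$ be the $L_2$-projector onto $\{v':v\in S(V)\}$. This space contains the maximally smooth splines of degree $p-1$. Hence [19, Theorem 1], applied componentwise, gives
$$
\|w-Pw\|\le (h/\pi)^r\|w^{(r)}\|\qquad\text{for } w\in H^r(a,b;V),\quad 0\le r\le p. \tag{2.1}
$$
We define a projector $\Pi$ onto $S(V)$ by $\Pi u(t)=u(a)+\int_a^tPu'$.

**Lemma 2.1.** *(i) For $u\in H^1(a,b;V)$, the function $\eta=u-\Pi u$ vanishes at $a$ and $b$, and*
$$
\|\eta\|^2+\delta^2\|\eta'\|^2=\|D_+\eta\|^2\le\sigma^2\|u'-Pu'\|^2 .
$$
*(ii) If $w\in S(V)$ and $\omega$ is an affine function with $\omega'=-1$, then*
$$
\|\omega D_+w-D_+\Pi(\omega w)\|\le(p+2)\,\sigma\|w\| .
$$

*Proof.* The derivative $\eta'=u'-Pu'$ is orthogonal to the constants, so $\eta(b)=\eta(a)=0$. This gives the equality in (i). With $Z=\int_a^t\eta$, estimate (2.1) yields
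$$
\|\eta\|^2=-(\eta',Z)=-(\eta',Z-PZ)\le(h/\pi)\|\eta'\|\,\|\eta\| ,
$$
and (i) follows.

For (ii), let $W=\int_a^tw$. The function $\omega w+(p+1)W$ is as smooth as $w$, and its terms of degree $p+1$ cancel on every knot span. Therefore it belongs to $S(V)$. Since $D_+(\omega w)=\omega D_+w-\delta w$, we get
$$
\omega D_+w-D_+\Pi(\omega w)=\delta w-(p+1)D_+(W-\Pi W).
$$
It remains to apply (i) to $W$ and to use $\delta\le\sigma$. ∎

### 2.2 Space-time variational formulation and its IgA discretization

We start with the heat equation. Let $V$ be a spatial IgA space with the $L_2(\Omega)$ inner product, the same on all slabs, and let $A_h$ be the discrete negative Laplacian. We write $U_0=u_0$ and $U_n=u_h(t_n-)$. On the $n$-th slab, the *standard scheme* of [8,9] seeks $u_h\in S(V)$ with
$$
(u_h'+A_hu_h-f,D_+v)+\langle u_h(a)-U_{n-1},v(a)\rangle=0\qquad\forall v\in S(V). \tag{2.2}
$$
The *modified scheme* also contains the jump of the spatial gradient:
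$$
(u_h'+A_hu_h-f,D_+v)+\langle(I+\delta A_h)(u_h(a)-U_{n-1}),v(a)\rangle=0\qquad\forall v\in S(V). \tag{2.3}
$$

Now let $A(t)$ be maximal monotone for almost every $t$. Its resolvent and its Cayley transform,
$$
\mathcal J(t)=(I+\delta A(t))^{-1}\qquad\text{and}\qquad\mathcal C(t)=2\mathcal J(t)-I,
$$
are single-valued, defined on all of $V$, and nonexpansive [2,15].

**Assumption 1.** *For all $\delta>0$ and $x\in V$, the function $t\mapsto\mathcal J(t)x$ belongs to $L_2(0,T;V)$.*

Then $\mathcal J$ and $\mathcal C$ act on $L_2(a,b;V)$, pointwise in time. The assumption holds, for example, if $A(t)=A-f(t)$ with a maximal monotone $A$ and $f\in L_2(0,T;V)$.

The inclusion in (1.1) is equivalent to $u=\mathcal JD_-u$, that is, to
$$
D_+u=\mathcal CD_-u. \tag{2.4}
$$
The *resolvent scheme* is the Galerkin method for (2.4): find $u_h\in S(V)$ with
$$
(D_+u_h-\mathcal CD_-u_h,D_+v)+2\delta\langle u_h(a)-U_{n-1},v(a)\rangle=0\qquad\forall v\in S(V). \tag{2.5}
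$$
For $A(t)=A_h-f(t)$, we have
$$
D_+u_h-\mathcal CD_-u_h=2\delta(I+\delta A_h)^{-1}(u_h'+A_hu_h-f).
$$
Replacing $v$ by $(I+\delta A_h)v$, we see that (2.5) *coincides with* (2.3) in this case.

### 2.3 Matrix representation

As in [8], let $\mathbf K_t$ and $\mathbf M_t$ be the B-spline matrices of the forms $(u',D_+v)+u(a)v(a)$ and $(u,D_+v)$ on $S$. With the spatial mass and stiffness matrices $\mathbf M_x$ and $\mathbf K_x$, the slab matrix of (2.2) is $\mathbf K_t\otimes\mathbf M_x+\mathbf M_t\otimes\mathbf K_x$. In (2.3), $\mathbf M_t$ is replaced by
$$
\widetilde{\mathbf M}_t=\mathbf M_t+\delta\,\mathbf e_1\mathbf e_1^T,
$$
and $\mathbf M_x$ is replaced by $\mathbf M_x+\delta\mathbf K_x$ in the coupling to the previous slab. Thus the tensor product structure is preserved. For $v\leftrightarrow\mathbf v$, integration by parts gives
$$
\mathbf v^T\mathbf K_t\mathbf v=\delta\|v'\|^2+\tfrac12\big(v(a)^2+v(b)^2\big),\qquad
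\mathbf v^T\widetilde{\mathbf M}_t\mathbf v=\|v\|^2+\tfrac\delta2\big(v(a)^2+v(b)^2\big). \tag{2.6}
$$
Both matrices are therefore positive for all $\delta>0$.

## 3 Stability and error analysis

Throughout this section, Assumption 1 is in force and all time integrals are exact.

### 3.1 Two energy relations

We introduce
$$
L=\frac{2(p+2)^2\sigma^2}{\delta}=4(p+2)^2\,\frac{\gamma h}{\pi},\qquad \omega(t)=L+b-t,\qquad \Lambda=\omega(a),
$$
and the weighted norm $\|v\|_\omega=\|\omega^{1/2}v\|$. The following lemma does not involve the operator.

**Lemma 3.1.** *Let $e=w+\eta$ with $w\in S(V)$ and $\eta\in H^1_0(a,b;V)$. Let $\phi\in L_2(a,b;V)$ and $g\in V$, and assume that $\rho=D_+e-\phi$ satisfies*
$$
(\rho,D_+v)+2\delta\langle e(a)-g,v(a)\rangle=0\qquad\forall v\in S(V). \tag{3.1}
$$
*Then*
$$
\|D_-e\|^2-\|\phi\|^2+\|\rho-D_+\eta\|^2+2\delta\big(|e(b)|^2+|e(a)-g|^2\big)=2\delta|g|^2+\|D_+\eta\|^2 \tag{3.2}
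$$
*and*
$$
\|D_-e\|_\omega^2-\|\phi\|_\omega^2+2\delta\|e\|^2\le2\delta\Lambda|g|^2+\Big(\sqrt\Lambda\,\|D_+\eta\|+\sqrt{\delta/2}\,\|w\|\Big)^2 . \tag{3.3}
$$

*Proof.* Since $|D_+e|^2-|D_-e|^2=2\delta(|e|^2)'$, we have the pointwise identity
$$
|D_-e|^2-|\phi|^2+|\rho|^2+2\delta(|e|^2)'=2\langle\rho,D_+e\rangle . \tag{3.4}
$$
Moreover,
$$
2\langle e(a)-g,e(a)\rangle=|e(a)|^2-|g|^2+|e(a)-g|^2 . \tag{3.5}
$$
We integrate (3.4) and use (3.1) with $v=w$. Because $w(a)=e(a)$, this gives (3.2).

Next we multiply (3.4) by $\omega$, integrate, and note that
$$
\int_a^b\omega\,(|e|^2)'\,dt\ge\|e\|^2-\Lambda|e(a)|^2 .
$$
We choose $v=\Pi(\omega w)$, so that $v(a)=\Lambda e(a)$, and put $\chi=\omega D_+w-D_+v$. By (3.1) and (3.5),
$$
2(\rho,\omega D_+e)\le2(\rho,\omega D_+\eta+\chi)+2\delta\Lambda\big(|g|^2-|e(a)|^2\big).
$$
Hence the left-hand side of (3.3) is at most
$$
2\delta\Lambda|g|^2+2(\rho,\omega D_+\eta+\chi)-\|\rho\|_\omega^2\le2\delta\Lambda|g|^2+\|\omega^{1/2}D_+\eta+\omega^{-1/2}\chi\|^2 .
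$$
Finally, $L\le\omega\le\Lambda$, and Lemma 2.1(ii) gives $\|\omega^{-1/2}\chi\|\le\sqrt{\delta/2}\,\|w\|$. ∎

### 3.2 Unique solvability and contractivity

For $x\in S(V)$, we define $\mathcal Tx\in S(V)$ by
$$
(D_+\mathcal Tx,D_+v)+2\delta\langle\mathcal Tx(a),v(a)\rangle=(\mathcal CD_-x,D_+v)+2\delta\langle U_{n-1},v(a)\rangle\qquad\forall v\in S(V).
$$
The matrix on the left is $\widetilde{\mathbf M}_t+\delta\mathbf K_t$. It is symmetric and positive definite, which explains the proportionality observed in [8]. The fixed points of $\mathcal T$ are the solutions of (2.5).

**Theorem 3.1.** *For every degree $p\ge1$, every knot vector, every $\theta>0$ and every $U_{n-1}\in V$, scheme (2.5) has exactly one solution. The iteration $x^{j+1}=\mathcal Tx^j$ converges to it linearly, at a rate independent of $A$. Any two discrete solutions satisfy*
$$
|U_n-\widehat U_n|\le|U_{n-1}-\widehat U_{n-1}| .
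$$

*Proof.* No nonzero spline solves $w=\delta w'$, and $S$ is finite-dimensional. Expanding in an orthonormal basis of $V$, we find that $\|D_-\cdot\|_\omega$ is a complete norm on $S(V)$. Likewise, $\|D_-w\|\le c_S\|w\|$ with a constant depending only on $S$ and $\delta$.

We apply Lemma 3.1 to $e=w=\mathcal Tx-\mathcal T\hat x$, with $\eta=0$, $g=0$ and $\phi=\mathcal CD_-x-\mathcal CD_-\hat x$. Since $|\phi|\le|D_-(x-\hat x)|$ pointwise, (3.3) gives
$$
\Big(1+\frac{3\delta}{2\Lambda c_S^2}\Big)\|D_-w\|_\omega^2\le\|D_-w\|_\omega^2+\frac{3\delta}2\|w\|^2\le\|D_-(x-\hat x)\|_\omega^2 .
$$
Thus $\mathcal T$ is a strict contraction, and Banach's fixed point theorem applies.

For two solutions, we take $e=u_h-\hat u_h$, $\eta=0$, $g=U_{n-1}-\widehat U_{n-1}$ and $\phi=\mathcal CD_-u_h-\mathcal CD_-\hat u_h$. Then $|\phi|\le|D_-e|$, and (3.2) gives $|e(b)|\le|g|$. ∎

**Remark 3.1.** The iteration is of Peaceman–Rachford type [13]. It involves only resolvents, which can be evaluated in parallel in time, and one banded temporal matrix. The proof of Theorem 3.1 remains valid for quadrature rules with positive weights that are exact for degree $2p+2$ on each knot span, provided that $A(t)$ is maximal monotone at the nodes. The error estimates below are proved for exact integration only.

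### 3.3 Quasi-optimal error estimates

The quantities $p$, $h$, $\theta$ and $S$ may now depend on the slab. We measure the best approximation by
$$
E_n(u)^2=\frac{\gamma_nh_n}{\pi}\inf_{v\in S_n(V)}\|u'-v'\|^2_{L_2(t_{n-1},t_n;V)},\qquad\mathcal E_n(u)^2=\sum_{j=1}^nE_j(u)^2 .
$$
If $u$ belongs to $H^k$ on the $n$-th slab and $1\le k\le p_n+1$, then (2.1) gives
$$
E_n(u)\le\gamma_n^{1/2}(h_n/\pi)^{k-1/2}\|u^{(k)}\|_{L_2(t_{n-1},t_n;V)} . \tag{3.6}
$$

**Theorem 3.2.** *Let $u\in H^1(0,T;V)$ solve (1.1), and let $u_h$ solve (2.5). Then, for $n=1,\dots,N$,*
$$
|u(t_n)-U_n|\le\mathcal E_n(u), \tag{3.7}
$$
$$
\|u-u_h\|_{L_2(t_{n-1},t_n;V)}\le4\Big(t_n-t_{n-1}+4(p_n+2)^2\frac{\gamma_nh_n}{\pi}\Big)^{1/2}\mathcal E_n(u), \tag{3.8}
$$
$$
\|u-u_h\|_{L_\infty(t_{n-1},t_n;V)}\le c\,\mathcal E_n(u). \tag{3.9}
$$
*The constant $c$ depends only on $p_n$, $\theta_n$ and the ratio of the largest to the smallest knot span of the slab.*

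*Proof.* We omit the argument $u$ of $E_n$ and $\mathcal E_n$. On the $n$-th slab, we put
$$
e=u-u_h,\quad\eta=u-\Pi u,\quad w=\Pi u-u_h,\quad g=u(a)-U_{n-1},\quad\phi=\mathcal CD_-u-\mathcal CD_-u_h .
$$
Subtracting (2.5) from (2.4), tested with $D_+v$, gives (3.1). We have $|\phi|\le|D_-e|$ pointwise, and $\|D_+\eta\|^2\le2\delta E_n^2$ by Lemma 2.1(i). Hence (3.2) yields
$$
|u(t_n)-U_n|^2+\frac1{2\delta}\|\rho-D_+\eta\|^2\le|u(t_{n-1})-U_{n-1}|^2+E_n^2 . \tag{3.10}
$$
Summation proves (3.7). In particular, $|g|^2+E_n^2\le\mathcal E_n^2$.

From (3.3) we obtain
$$
\|e\|\le\sqrt\Lambda\,(|g|+E_n)+\tfrac12\|w\|,\qquad\|w\|\le\|e\|+\|\eta\| .
$$
Since $2\delta\le\Lambda$, we have $\|\eta\|\le\sqrt\Lambda\,E_n$. Therefore $\|e\|\le\sqrt\Lambda\,(2|g|+3E_n)\le\sqrt{13\Lambda}\,\mathcal E_n$, which proves (3.8).

For (3.9), let $c$ denote generic constants with the stated dependence, and fix $t\in(a,b]$. Let $v$ be the sum of those terms in the B-spline expansion of $w$ whose B-splines do not vanish identically on $(a,t)$. Then $v=w$ on $[a,t]$, and $v=0$ beyond $t+(p+1)h$. The $L_\infty$-stability of the B-spline basis [1] and Markov's inequality give
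$$
\|D_+v\|_{L_2(t,b;V)}\le c\sqrt\delta\,\|w\|_{L_\infty}.
$$
We integrate (3.4) over $(a,t)$ and use (3.1) and (3.5). The result is
$$
2\delta|e(t)|^2\le2\delta|g|^2+\|D_+\eta\|^2+2\|\rho\|\,\|D_+v\|_{L_2(t,b;V)} .
$$
By (3.10), $\|\rho\|\le2\sqrt{2\delta}\,\mathcal E_n$. Moreover, $\|\eta\|^2_{L_\infty}\le2\|\eta\|\|\eta'\|\le2E_n^2$. Consequently,
$$
\|e\|_{L_\infty}^2\le\mathcal E_n^2+c\,\mathcal E_n\big(\|e\|_{L_\infty}+\mathcal E_n\big),
$$
and (3.9) follows. ∎

Estimates (3.6) and (3.7) with $\theta=1/\pi$ give (1.2).

**Remark 3.2.** No regularity of $A(t)$ beyond Assumption 1 has been used. The spline $u_h(t)$ need not lie in the domain of $A(t)$, so it may violate an obstacle. The function $\mathcal JD_-u_h=u_h+\rho/2$ does lie in this domain, and its $L_2$-distance from $u_h$ on the slab is at most $\sqrt{2\delta}\,\mathcal E_n(u)$.

### 3.4 The heat equation with the gradient term

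For $z\in\mathbb C$, we consider the test equation $u'+zu=0$, $u(a)=1$, and the form
$$
B_z(u,v)=\int_a^b(u'+zu)\,\overline{D_+v}\,dt .
$$
Schemes (2.2) and (2.3) become
$$
B_z(u_h,v)+\kappa\,(u_h(a)-1)\,\overline{v(a)}=0\qquad\forall v\in S(\mathbb C), \tag{3.11}
$$
with $\kappa=1$ and $\kappa=1+\delta z$, respectively. The corresponding values $u_h(b)$ are the stability functions $R(z)$ and $\widetilde R(z)$.

**Corollary 3.1.** *For all degrees $p\ge1$, all knots and all $\theta>0$, every eigenvalue of $(\mathbf K_t,\widetilde{\mathbf M}_t)$ has a positive real part, and $|\widetilde R(z)|\le1$ for $\operatorname{Re}z\ge0$.*

*Proof.* Multiplication by $z$ is maximal monotone in $V=\mathbb C\cong\mathbb R^2$ if $\operatorname{Re}z\ge0$. In this case, (2.5) is (3.11) with $\kappa=1+\delta z$. By Theorem 3.1, $\mathbf K_t+z\widetilde{\mathbf M}_t$ is invertible and $|\widetilde R(z)|\le1$. The matrix $\widetilde{\mathbf M}_t$ is invertible by (2.6). ∎

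Hence the Schur decompositions and preconditioners of [8] apply to (2.3) without any restriction on $\theta$.

**Theorem 3.3.** *Let $A_h$ be symmetric and positive semidefinite on a finite-dimensional space $V$, and let $u\in H^{p+1}(0,T;V)$ solve $u'+A_hu=f$ with $u(0)=u_0$. Let $p$ and $\theta$ be the same on all slabs, and let $h=\max_nh_n$. Then the solution of (2.3) satisfies*
$$
|u(t_n)-U_n|\le\sqrt2\,\gamma\,(h/\pi)^{2p+1}\,\|A_h^{p+1/2}u^{(p+1)}\|_{L_2(0,t_n;V)} .
$$

*Proof.* By expansion in eigenvectors, it suffices to treat $V=\mathbb R$ and $A_h=z\ge0$. Let $\psi(t)=\exp(-z(t_n-t))$. On each slab, in the notation of Theorem 3.2,
$$
\rho=\frac{2\delta(e'+ze)}{1+\delta z},\qquad D_+\psi=(1+\delta z)\psi,\qquad\text{so that}\qquad\langle\rho,D_+\psi\rangle=2\delta(e\psi)' .
$$
Together with (3.1) for $v=\Pi\psi$, this gives
$$
e(b)\psi(b)-g\,\psi(a)=\frac1{2\delta}\big(\rho,D_+(\psi-\Pi\psi)\big).
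$$
The left-hand sides telescope to $u(t_n)-U_n$. By (3.10) and the triangle inequality, the sum of $\|\rho\|^2/(2\delta)$ over the first $n$ slabs is at most $4\mathcal E_n(u)^2$. Lemma 2.1(i) and the Cauchy–Schwarz inequality now yield
$$
|u(t_n)-U_n|\le2\,\mathcal E_n(u)\,\mathcal E_n(\psi).
$$
We conclude with (3.6) and $\|\psi^{(p+1)}\|^2_{L_2(0,t_n)}\le z^{2p+1}/2$. ∎

### 3.5 The heat equation without the gradient term

We now fix $S$ on the reference slab $(0,1)$ and return to the standard scheme.

**Theorem 3.4.** *There is a rational function $\beta_0(\delta)$, not identically zero, such that for every $\delta>0$*
$$
R(z)=e^{-z}\big(1-\delta\beta_0(\delta)z^{p+2}+O(z^{p+3})\big)\qquad\text{as }z\to0. \tag{3.12}
$$
*Hence, on $N$ equal slabs with this knot pattern, (2.2) has exactly the order $p+1$ at the slab ends for all but finitely many $\theta>0$. If $S$ is the polynomial space $\mathbb P_p$, then $\beta_0>0$ for all $\theta>0$. If, in addition, $4$ divides $p$, then the scheme is not A-stable for any $\theta>0$.*

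*Proof.* Since $\mathbf K_t$ is invertible, both solutions of (3.11) are analytic near $z=0$. Let $\tilde u$ be the solution for $\kappa=1+\delta z$, and put $\beta=1-\tilde u(0)$. Substitution shows that $\tilde u/(1+\delta z\beta)$ is the solution for $\kappa=1$. Therefore
$$
R=\widetilde R/(1+\delta z\beta). \tag{3.13}
$$
Theorem 3.3 gives $\widetilde R(z)-e^{-z}=O(z^{2p+3/2})$ as $z\downarrow0$. By analyticity, this difference is $O(z^{2p+2})$, and $2p+2\ge p+3$.

Let $q=t^{p+1}/(p+1)!$. The Taylor polynomial of $e^{-zt}$ of degree $p$ belongs to $S(\mathbb C)$. Galerkin orthogonality thus gives $e^{-zt}-\tilde u=(-z)^{p+1}\varepsilon+O(z^{p+2})$, where $\varepsilon\in q+S$ is determined by
$$
(\varepsilon',D_+v)+\varepsilon(0)v(0)=0\qquad\forall v\in S. \tag{3.14}
$$
Hence $\beta=\beta_0z^{p+1}+O(z^{p+2})$ with $\beta_0=(-1)^{p+1}\varepsilon(0)$. This is rational in $\delta$ by Cramer's rule, and (3.13) gives (3.12).

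To see that $\beta_0\not\equiv0$, we choose $v=\sum_{j=0}^p(-t/\delta)^j/j!$ in (3.14). Then $v(0)=1$ and $D_+v=(-\delta)^{-p}q'$, so that $\delta^p\beta_0=(\varepsilon',q')$. We write $\varepsilon=\eta+w$ with $\eta=q-\Pi q$ and $w\in S$. Taking $v=w$ in (3.14) and using (2.6), we get
$$
\delta\|w'\|^2\le-(\eta',D_+w)=(\eta,w').
$$
Thus $\|w'\|\le\|\eta\|/\delta$, and $\delta^p\beta_0\to\|\eta'\|^2>0$ as $\delta\to\infty$.

For an eigenvalue $\mu>0$ of $A_h$, (3.12) implies
$$
R(\mu T/N)^N-e^{-\mu T}=-\delta\beta_0\,(\mu T)^{p+2}e^{-\mu T}N^{-p-1}+O(N^{-p-2}),
$$
which proves the claim about the order.

Finally, let $S=\mathbb P_p$. If $\varepsilon(0)=0$, then (3.14) makes the nonzero polynomial $\varepsilon'\in\mathbb P_p$ orthogonal to $D_+\mathbb P_p=\mathbb P_p$, which is impossible. By continuity, $\beta_0>0$ for all $\delta>0$. If $4$ divides $p$, then $|R(\imath y)|=1+\delta\beta_0y^{p+2}+O(y^{p+3})>1$ for small real $y\ne0$. ∎

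It remains to locate the eigenvalues of $(\mathbf K_t,\mathbf M_t)$. Let $h_*$ be the length of the *first* knot span, and put
$$
\delta_*=2h_*/(p+1)^2 .
$$
The trace inequality of [21] states that $\delta_*|u(0)|^2\le2\|u\|^2_{L_2(0,h_*)}$ for polynomials $u$ of degree $p$. We need a shifted version.

**Lemma 3.2.** *For all complex polynomials $u$ of degree at most $p$, where $p\ge1$, and all $y\in\mathbb R$,*
$$
2\|u'+\imath yu\|^2_{L_2(0,h_*)}\ge\big(\delta_*y^2-1/\delta_*\big)|u(0)|^2 .
$$

*Proof.* We put $\nu=p+1$. By scaling, we may assume $h_*=1$, and we may assume $y^2>\nu^4/4$ because the right-hand side is otherwise nonpositive. With $r=u'+\imath yu$, we have
$$
u=\sum_{k=0}^p(-1)^k(\imath y)^{-k-1}r^{(k)}. \tag{3.15}
$$
We expand $r$ in the orthonormal Legendre polynomials $\ell_j$ on $(0,1)$, for which
$$
(-1)^k\ell_j^{(k)}(0)=\sqrt{2j+1}\,\frac{(j+k)!}{k!\,(j-k)!}.
$$
The formula for the modulus of the spherical Hankel functions [17, §10.49] reads
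$$
\Big|\sum_{k=0}^j\frac{(j+k)!}{k!\,(j-k)!}(\imath y)^{-k}\Big|^2=\sum_{k=0}^j\binom{2k}k\frac{(j+k)!}{(j-k)!}\,y^{-2k}.
$$
Moreover, induction on $p$ shows that
$$
\sum_{j=k}^p(2j+1)\frac{(j+k)!}{(j-k)!}=\frac{\nu^2}{k+1}\prod_{i=1}^k(\nu^2-i^2).
$$
The Cauchy–Schwarz inequality therefore gives
$$
|u(0)|^2\le\|r\|^2\,\frac{\nu^2}{y^2}\sum_{k=0}^pc_ky^{-2k},\qquad c_0=1,\qquad\frac{c_k}{c_{k-1}}=\frac{4k-2}{k+1}(\nu^2-k^2).
$$
These ratios are at most $\nu^4/4$. Indeed, they are below $4\nu^2$, which suffices for $\nu\ge4$. For $\nu=2$ the only ratio is $3$, and for $\nu=3$ the ratios are $8$ and $10$. Summing the geometric series, we obtain $(y^2-\nu^4/4)|u(0)|^2\le\nu^2\|r\|^2$, which is the assertion. ∎

**Theorem 3.5.** *If $0<\theta h<2h_*/(p+1)^2$, then $\mathbf M_t$ is positive and all eigenvalues of $(\mathbf K_t,\mathbf M_t)$ have positive real parts. This holds for every degree $p\ge1$ and every knot vector.*

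*Proof.* The positivity of $\mathbf M_t$ follows from the trace inequality, as in [8, Lemma 3.1]. Suppose that $-z$ is an eigenvalue, where $z=x+\imath y$ and $x\ge0$. Its eigenfunction $u\ne0$ satisfies $B_z(u,u)+|u(0)|^2=0$.

We write $\int_0^1u'\bar u\,dt=s+\imath d$, so that $2s=|u(1)|^2-|u(0)|^2$. Then
$$
B_z(u,u)=\delta\|u'\|^2+z\|u\|^2+(1+\delta z)s+\imath(1-\delta z)d
$$
and $\|u'+\imath yu\|^2=\|u'\|^2+y^2\|u\|^2+2yd$. Multiplying the eigenvalue equation by $2(1+\delta\bar z)$ and taking real parts, we arrive at
$$
2\delta\|u'+\imath yu\|^2+2x\delta^2\|u'\|^2+2x(1+\delta x)\|u\|^2+|1+\delta z|^2|u(1)|^2=\big(\delta^2|z|^2-1\big)|u(0)|^2 .
$$
If $u(0)=0$, then $u'+\imath yu=0$ and hence $u=0$. So we may assume $|u(0)|=1$. The trace inequality gives $2\delta x^2\|u\|^2\ge\delta^2x^2$, and it follows that
$$
2\|u'+\imath yu\|^2\le\delta y^2-1/\delta<\delta_*y^2-1/\delta_* .
$$
This contradicts Lemma 3.2. ∎

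For uniform knots, the hypothesis is $0<\theta<2/(p+1)^2$. This is the condition under which [8, Lemma 3.1] proves the positivity of the two matrices, when the polynomial trace constant is inserted.

## 4 Examples

Both examples are evaluated by hand.

### 4.1 Sharpness of the rate

We show that the order $p+1/2$ given by (3.6) and (3.9) cannot be improved uniformly in the operator. We fix $p$ and $\theta$ and take one slab $(0,1)$ with uniform knots. Let $V=\mathbb C$, $A=\imath y$ and $u=e^{-\imath yt}$, where $y$ is defined by $h^{p+1/2}y^{p+1}=1$. Then $hy\le1$ and $h^{p+1/2}\|u^{(p+1)}\|=1$.

Put $r=u_h'+\imath yu_h$. Here $\mathcal C$ is an isometry, so (3.2) with $e=u_h$, $\eta=0$ and $g=1$ gives
$$
1-|U_1|^2\ge\frac{2\delta}{1+\delta^2y^2}\|r\|^2 .
$$
On the other hand, (3.15) and the inverse inequality on each knot span yield
$$
\|u_h\|\le c\,y^{-1}(hy)^{-p}\|r\|=c\,h^{1/2}\|r\| .
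$$
Hence $1-|U_1|^2\ge c'\|u_h\|^2$ with $c'>0$ independent of $h$. Since $|u|\equiv1$, the error $\|u-u_h\|_{L_\infty}$ stays bounded away from zero as $h\to0$.

### 4.2 Loss of solvability in the standard scheme

Some restriction on $\theta$ in Theorem 3.5 is unavoidable. On $(0,1)$, let $S$ consist of the $C^{p-1}$ splines with the single interior knot $1/3$, so that $\delta=2\theta/3$. Let $\psi\in S$ be a unit vector orthogonal to $\mathbb P_p$. Differentiation is nilpotent on $\mathbb P_p$. In an orthonormal basis of $S$, we therefore have
$$
\det\mathbf M_t=1+\delta(\psi',\psi)=1+\tfrac\delta2\big(\psi(1)^2-\psi(0)^2\big).
$$
With $s=t-1/3$, the three functions
$$
s\psi-(p+1)\int_0^t\psi,\qquad s\psi'-p\psi,\qquad s(s\psi'-p\psi)
$$
belong to $\mathbb P_p$. Their orthogonality to $\psi$ gives, in turn,
$$
\int_0^1s\psi^2\,dt=0,\qquad\tfrac23\psi(1)^2+\tfrac13\psi(0)^2=2p+1,\qquad\psi(0)^2=4\psi(1)^2 .
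$$
Consequently,
$$
\det\mathbf M_t=1-\big(p+\tfrac12\big)\theta .
$$
By (2.6), $\det\mathbf K_t>0$. For $\theta>2/(2p+1)$, the polynomial $\det(\mathbf K_t+z\mathbf M_t)$ thus has a positive root, and the slab matrix of (2.2) is singular whenever this root is an eigenvalue of $A_h$. No fixed $\theta>0$ is therefore admissible for all degrees in the standard scheme, even on two elements. By Theorem 3.1, every $\theta>0$ is admissible in the modified one.

## 5 Conclusions

With the gradient jump included, time-upwind IgA on slabs is a Galerkin method for the Minty form of the evolution equation. Under Assumption 1 and with exact time integration, it is well-posed and contractive for maximal monotone operators. For $H^1$ solutions and $\theta=1/\pi$, its error at the slab ends obeys the best-approximation bound (1.2), whatever the operator, the degree and the knots.

For the heat equation, the extra term changes one entry of $\mathbf M_t$ and the coupling between slabs. It removes the restriction on $\theta$ from the solvers of [8], and it raises the order at the slab ends from generically $p+1$ to $2p+1$. We have not analysed the quadrature error in the nonlinear case. We have also not decided whether the positivity of $\mathbf M_t$ alone can replace the explicit hypothesis of Theorem 3.5.
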